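# THE ALGEBRAIC COST OF NONSINGULAR COMPLEMENTARITY SYSTEMS FOR NONLINEAR SDPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Pan, and Chen [*SIAM J. Optim.*, 21 (2011), pp. 1392–1417] proved that, at a local minimizer of a nonlinear semidefinite program satisfying Robinson's constraint qualification, Clarke's Jacobian of the Fischer–Burmeister system is nonsingular exactly when the Karush–Kuhn–Tucker point is strongly regular. We determine how far the matrix square root in this system can be simplified without losing that property. The model is exact, branch-free computation with $n\times n$ matrices, in which linear combinations with continuous, orthogonally invariant coefficients are free. Every locally Lipschitz complementarity function with the property needs at least $\sqrt{n/8}-3/2$ matrix products and inversions. Conversely, we construct one that needs $O(\sqrt n)$ of them and no eigenvalues. Its only irrational operations are $n+1$ square roots of real numbers, and any such formula needs at least $n$. The new function is globally Lipschitz and strongly semismooth, and its squared norm is continuously differentiable.

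**Key words.** nonlinear semidefinite programming, complementarity function, Clarke's Jacobian, strong regularity, algebraic complexity

**AMS subject classifications.** 90C22, 90C31, 90C33, 68Q17

## 1. Introduction.

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$ and $\mathbb S^n_+$ its positive semidefinite cone. Given twice continuously differentiable maps $f,h,g$ from a Euclidean space to $\mathbb R$, $\mathbb R^m$, $\mathbb S^n$, we consider the nonlinear semidefinite program (NLSDP)

$$\min_{x,X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)-X=0,\quad X\in\mathbb S^n_+ .\tag{1}$$

Let $\mathcal K$ be the set of pairs $(X,Y)\in\mathbb S^n_+\times\mathbb S^n_+$ with $\langle X,Y\rangle=0$. A *complementarity function* is a map $\Phi:\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ with zero set $\mathcal K$. With the Lagrangian $L=f(x)+\langle y,h(x)\rangle+\langle\Gamma,g(x)-X\rangle-\langle X,Y\rangle$, any such map turns the Karush–Kuhn–Tucker (KKT) conditions into the equation

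$$\mathcal E_\Phi(x,X,y,\Gamma,Y):=\big(\nabla_{x,X}L,\ h(x),\ g(x)-X,\ \Phi(X,Y)\big)=0 .\tag{2}$$

The usual choices are the natural residual (NR) and Fischer–Burmeister (FB) functions

$$\Phi_{\rm NR}=\tfrac12\big(X+Y-|X-Y|\big),\qquad \Phi_{\rm FB}=X+Y-\sqrt{X^2+Y^2}.$$

The second is strongly semismooth [22] and has a continuously differentiable squared norm [23].

Consider a local minimizer of (1) that satisfies Robinson's constraint qualification. Sun [21] proved that three conditions are equivalent there: strong regularity of the KKT point [20], the strong second order sufficient condition together with constraint nondegeneracy, and nonsingularity of Clarke's Jacobian of the NR system. Bi, Pan, and Chen [1, Theorem 4.1] proved the same for the FB system. We say that a locally Lipschitz complementarity function has the *nonsingularity property* if this equivalence holds with it for every NLSDP. Later work added the Aubin property to the list [4, 13] and obtained fast Newton methods under weaker regularity [8].

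Both functions are evaluated through a spectral decomposition. Iterations based on matrix products can approximate them [9, 10, 12], but an approximation need not have zero set $\mathcal K$, and it need not have the right Jacobian at degenerate pairs. The theorem in [1] shows that nonsingularity is not peculiar to the metric projection. How simple, then, can a function with this property be? In particular, is there a short formula in matrix products and inverses, and are eigenvalues needed at all? We know of no earlier answer to either question.

We answer both for the branch-free, coordinate-free programs of Definition 2.1. Theorem 3.1 shows that at least $\sqrt{n/8}-3/2$ products and inversions are needed, even if eigenvalues are supplied free and nonsingularity is required for only one strongly convex problem. Section 4 attains this order with a function whose evaluation uses only rational operations and $n+1$ scalar square roots. By Proposition 3.2, at most one of these roots can be saved. Neither $\Phi_{\rm NR}$ nor $\Phi_{\rm FB}$ has a formula of this kind when $n\ge3$.

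The order $\sqrt n$, and the counting of coefficients behind it, go back to the work of Paterson and Stockmeyer [14] on a prescribed polynomial. Here no function is prescribed, and the obstruction has to be derived from two-sided bounds on a derivative. Our results concern exact arithmetic, and we do not propose the new function for floating point use. The lower bound does not cover branching or coordinate-dependent operations such as pivoted factorizations.

We use the Frobenius inner product and norm. We write $\mathcal L_AB=AB+BA$ and $[A,B]=AB-BA$, and $\sigma_k(A)$ is the $k$th elementary symmetric function of the eigenvalues of $A$. The symbols $\mathcal J$ and $\partial$ denote the derivative and Clarke's Jacobian [6]. A null set may be ignored in forming the latter [24]. The words *invariant* and *equivariant* refer to simultaneous orthogonal conjugation of $X$ and $Y$.

## 2. Preliminary results.

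Let $\mathcal O=\{(X,Y):\det(X-Y)\neq0\}$. This open dense set contains all strictly complementary pairs.

**DEFINITION 2.1.** *A matrix program of length $k$ starts from $I,X,Y$ and forms matrices $A_1,\dots,A_k$ by a fixed list of instructions*

$$A_l=L_lL_l'\qquad\text{or}\qquad A_l=L_l^{-1},$$

*where $L_l,L_l'$ are linear combinations of earlier matrices and their transposes. The output is one more such combination. The coefficients are continuous invariant functions on $\mathcal O$. The program is called elementary if its coefficients are obtained from real constants and inner products of matrices already formed by a fixed finite sequence of arithmetic operations and square roots. It computes $\Phi$ if, at every pair in $\mathcal O$, all operations are defined and the output is $\Phi(X,Y)$.*

The first lemma collects known devices from [14, 16, 11].

**LEMMA 2.1.** *Each of the following can be obtained with $O(\sqrt n)$ products and inversions and rational scalar operations:*

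(a) *a polynomial of degree at most $n$, with given coefficients, in a given matrix;*

(b) *the numbers $\sigma_1(A),\dots,\sigma_n(A)$ for $A\in\mathbb S^n$;*

(c) *the solution $T$ of $AT+TB=F$ for $A,B\succ0$.*

*Proof.* Let $q=\lceil\sqrt n\,\rceil$, and form $A^i$ and $A^{jq}$ for $0\le i,j\le q$. A polynomial of degree at most $n$ equals $\sum_jA^{jq}\sum_ic_{ij}A^i$, which gives (a). The inner products $\langle A^i,A^{jq}\rangle$ are the traces of the powers of $A$, so Newton's identities give (b).

For (c), let $p(t)=\det(tI+B)$. The upper right block of $p\left(\left[\begin{smallmatrix}A&F\\0&-B\end{smallmatrix}\right]\right)$ is $p(A)T-Tp(-B)=p(A)T$. Since $p(A)\succ0$, parts (a) and (b) give $T$. ∎

The next lemma is used for the lower bound. It says that a quotient $P(\xi,\eta)/q(\xi)$ is nearly log-convex in $\log\xi$ at all but boundedly many scales.

**LEMMA 2.2.** *For each $D$ there are $B$ and $t_0\in(0,1)$ with the following property. Let $0<t_1\le t_0$ and $t_{l+1}=t_l^4$. Let $P(\xi,\eta)$ and $q(\xi)$ be real polynomials of degree at most $D$, and put $P_a=P(t^a,t^{\sqrt2})$ and $q_a=q(t^a)$. Then at most $B$ members $t$ of the sequence satisfy*

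$$|P_1P_3|\,q_2^2<t^{1/3}P_2^2\,|q_1q_3| .\tag{3}$$

*Proof.* We may assume $P\neq0$ and $q\ne0$. Let $N=(D+1)^2$, and let $\widehat P_a$ be the largest absolute value of a term of $P$ at $(t^a,t^{\sqrt2})$. Then $|P_2|\le N\widehat P_2$ and $\widehat P_2^2\le\widehat P_1\widehat P_3$.

For $a\in\{1,3\}$, the ratio of two distinct terms is a constant times $t^e$, where $e$ lies in a finite set depending only on $D$. Since $\sqrt2$ is irrational, $e\neq0$. If $t_0$ is small, the modulus of this ratio lies in $[1/(2N),2N]$ for at most one member of the sequence. After discarding at most $N^2$ members, we therefore have $|P_a|\ge\widehat P_a/2$ for $a=1,3$. Hence $P_2^2\le4N^2|P_1P_3|$.

The annuli $t_l^3/2\le|\omega|\le2t_l$ are disjoint for small $t_0$. Discard the at most $D$ members whose annulus contains a complex root of $q$. For any remaining $t$, every root $\omega$ satisfies $|t-\omega||t^3-\omega|\le9|t^2-\omega|^2$, so $|q_1q_3|\le9^Dq_2^2$. Thus (3) fails once $4N^29^Dt_0^{1/3}\le1$. ∎

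For the construction we use the coordinates $z=(S,W)=(X+Y,X-Y)$ and put

$$d=\big\|S-|W|\big\|=2\|\Phi_{\rm NR}\|,\qquad Z_\mu=(W^2+\mu^2I)^{1/2},\qquad \mathcal D_\mu=\mathcal L_{Z_\mu}^{-1}\mathcal L_W .$$

Thus $\mathcal K=\{d=0\}$ and $\|S-Z_\mu\|\le d+\sqrt n\,\mu$. A dot denotes differentiation along a direction $\Delta=(\dot S,\dot W)$. If $\mu>0$ depends on $z$, then

$$\dot Z_\mu=\mathcal D_\mu\dot W+\mu\dot\mu Z_\mu^{-1}.\tag{4}$$

Let $w_i$ and $\zeta_i$ be the eigenvalues of $W$ and $Z_\mu$. In an eigenbasis of $W$, the operator $\mathcal D_\mu$ multiplies entry $(i,j)$ by $(w_i+w_j)/(\zeta_i+\zeta_j)\in[-1,1]$.

**LEMMA 2.3.** *If $0<\mu'\le\mu$ and $B\in\mathbb S^n$, then*

$$\|(\mathcal D_{\mu'}-\mathcal D_\mu)B\|\le2\mu\|\mathcal L_{Z_\mu}^{-1}B\|\le\mu\|Z_\mu^{-1/2}BZ_\mu^{-1/2}\|\le\big(\|B\|^2-\|\mathcal D_\mu B\|^2\big)^{1/2}.$$

*Proof.* We compare multipliers entry by entry. Replacing $\mu$ by $\mu'$ lowers $\zeta_i+\zeta_j$ by at most $2\mu$, so it changes the multiplier by at most $2\mu/(\zeta_i+\zeta_j)$. The second inequality follows from $\zeta_i+\zeta_j\ge2\sqrt{\zeta_i\zeta_j}$.

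For the third, write $w_i=\mu\sinh t_i$. The multiplier is $\tanh\frac{t_i+t_j}2$. Since $\cosh$ is log-convex, one minus its square is at least $1/(\cosh t_i\cosh t_j)=\mu^2/(\zeta_i\zeta_j)$. ∎

At a point $z\notin\mathcal K$ we measure directions by the norm

$$|\Delta|_z=d\,\|\mathcal L_{Z_d}^{-1}\dot W\|+\|\dot S-\mathcal D_d\dot W\| .$$

We call $\Delta$ *balanced* if $\|Z_d^{-1}\dot W\|\le1$ and $\|\dot S-\mathcal D_d\dot W\|\le d$. A balanced direction also satisfies $\|Z_d^{-1}\dot S\|\le2$ and $|\Delta|_z\le2d$. For skew-symmetric $\Omega$, let $\Delta_\Omega=([\Omega,S],[\Omega,W])$.

**LEMMA 2.4.** *Every direction at $z\notin\mathcal K$ can be written as*

$$\Delta=\Delta_\Omega+\big(12\sqrt n\,|\Delta|_z/d\big)\Delta_0,$$

*where $\Delta_0$ is balanced and $|\Omega_{ij}|\le3|(\mathcal L_{Z_d}^{-1}\dot W)_{ij}|$ in an eigenbasis of $W$.*

*Proof.* Let $\zeta_i$ be the eigenvalues of $Z_d$. If $\zeta_i/\zeta_j\notin[1/2,2]$, put $\Omega_{ij}=\dot W_{ij}/(w_j-w_i)$. In this case $|w_i-w_j|\ge|\zeta_i-\zeta_j|\ge(\zeta_i+\zeta_j)/3$. Otherwise put $\Omega_{ij}=0$, and note that $\zeta_i\ge(\zeta_i+\zeta_j)/3$. This gives the bound on $\Omega$, as well as

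$$\|Z_d^{-1}(\dot W-[\Omega,W])\|\le3|\Delta|_z/d .$$

Since $\mathcal D_d[\Omega,W]=[\Omega,Z_d]$, subtracting $\Delta_\Omega$ changes $\dot S-\mathcal D_d\dot W$ by $-[\Omega,S-Z_d]$. The norm of this change is at most $12\sqrt n\,d\,\|\mathcal L_{Z_d}^{-1}\dot W\|$. ∎

## 3. Lower bounds.

We need nonsingularity only for the problem

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x-X=0,\quad X\in\mathbb S^n_+,\tag{5}$$

whose KKT point, the origin, is strongly regular. We first show that it forces a program to reproduce the quotient $\eta/(\xi+\eta)$ up to constant factors.

**PROPOSITION 3.1.** *Let $\Phi$ be a locally Lipschitz complementarity function for which every element of $\partial\mathcal E_\Phi(0)$ for problem (5) is nonsingular. Suppose that $\Phi$ is computed by a matrix program with coefficient vector $\theta(X,Y)\in\mathbb R^p$. Then there are polynomials $P,q,r$ and constants $c,C>0$ such that $q(\theta,\xi)r(\theta,\eta)\neq0$ and*

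$$c\,\frac{\eta}{\xi+\eta}\le\left|\frac{P(\theta,\xi,\eta)}{q(\theta,\xi)\,r(\theta,\eta)}\right|\le C\,\frac{\eta}{\xi+\eta}\tag{6}$$

*whenever $(X,Y)$ is a sufficiently small diagonal strictly complementary pair, $\theta=\theta(X,Y)$, and $\xi=X_{ii}$ and $\eta=Y_{jj}$ are positive.*

*Proof.* Let $\Psi_\theta$ be the map obtained by freezing the coefficients. At a diagonal pair, all matrices in the program are diagonal. Their $i$th entries are rational functions of $(\theta,\xi)$, and their $j$th entries are rational functions of $(\theta,\eta)$. We form these fractions without cancellation, so their denominators are nonzero wherever the program is defined.

Let $B=e_ie_j^T+e_je_i^T$. Let $u$ and $v$ be the derivatives of $(\Psi_\theta)_{ij}$ along $(B,0)$ and $(0,B)$. The two kinds of instruction give

$$\dot A_{ij}=\dot L_{ij}L'_{jj}+L_{ii}\dot L'_{ij}\qquad\text{and}\qquad \dot A_{ij}=-A_{ii}\dot L_{ij}A_{jj},$$

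and similarly for entry $(j,i)$. By induction, $u=P(\theta,\xi,\eta)/(q(\theta,\xi)r(\theta,\eta))$, where the polynomials depend only on the list of instructions.

The map $\Psi$ is smooth in all its arguments, $\Psi_{\theta'}(X,Y)_{ij}=0$ for all nearby $\theta'$, and the coefficients are continuous. Hence, along any smooth curve through $(X,Y)$ with velocity $(aB,bB)$, the entry $\Phi_{ij}$ has derivative $au+bv$. A rotation in the $(i,j)$ plane stays in $\mathcal K$ and has velocity $(\xi B,-\eta B)$. Therefore $\xi u=\eta v$, that is,

$$u=(u+v)\,\eta/(\xi+\eta).$$

It remains to bound $|u+v|$. By Clarke's inverse function theorem, $\mathcal E_\Phi$ is bi-Lipschitz near the origin. Taking $x=X$ and $\Gamma=-Y$, we see that so is $(X,Y)\mapsto(X-Y,\Phi(X,Y))$.

Apply this to the two pairs $(X\pm\epsilon B,Y\pm\epsilon B)$, which have the same difference $X-Y$. They are conjugate under the sign change of the $i$th coordinate. The two values of $\Phi$ are diagonal apart from entries $(i,j)$ and $(j,i)$, so by equivariance they differ only in the sign of those entries. Their difference is thus $2\epsilon(u+v)B+o(\epsilon)$. It follows that $|u+v|$ lies between two positive constants. ∎

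**THEOREM 3.1.** *Let $\Phi$ be a locally Lipschitz complementarity function for which every element of $\partial\mathcal E_\Phi(0)$ for problem (5) is nonsingular. Then every matrix program that computes $\Phi$ has length*

$$k\ge\sqrt{n/8}-3/2 .$$

*In particular, this holds for every $\Phi$ with the nonsingularity property.*

*Proof.* The number of coefficients satisfies

$$p\le\sum_{l=1}^k2(2l+1)+(2k+3)=2k^2+6k+3 .$$

We show that $p\ge m:=\lfloor n/4\rfloor$. This gives $2(k+3/2)^2\ge n/4$, as required.

Take $P$ and $q$ from Proposition 3.1, and take $B$ and $t_1,t_2,\dots$ from Lemma 2.2, with $t_1$ sufficiently small. Say that $\theta\in\mathbb R^p$ *serves* $t$ if (3) holds for $P(\theta,\cdot,\cdot)$ and $q(\theta,\cdot)$. No $\theta$ serves more than $B$ members of the sequence.

On the other hand, any $m$ members are served by a common $\theta$. To see this, form a diagonal pair whose diagonal entries $(X_{ii},Y_{ii})$ include

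$$(t,0),\quad(t^2,0),\quad(t^3,0),\quad(0,t^{\sqrt2})$$

for each of the $m$ chosen values $t$. Fill any remaining positions with $(t_1,0)$, and let $\theta=\theta(X,Y)$. Let $u_a$ be the quotient in (6) at $\xi=t^a$, $\eta=t^{\sqrt2}$. Then

$$|u_1|\le Ct^{\sqrt2-1},\qquad|u_2|\ge c/2,\qquad|u_3|\le C .$$

Since $\sqrt2-1>1/3$ and $t_1$ is small, $|u_1u_3|<t^{1/3}u_2^2$. The factor $r(\theta,\eta)$ cancels, and we obtain (3).

Now fix $M$ and consider the subsets of $\{t_1,\dots,t_M\}$ that occur as the set served by some $\theta$. By the last two paragraphs, there are at least $2^{-B}\binom Mm$ of them.

After squaring, (3) is a polynomial inequality in $\theta$ whose degree is bounded independently of $t$. A family of $M$ real polynomials of bounded degree in $p$ variables has $O(M^p)$ sign vectors as $M\to\infty$ [25, 15]. Hence $\binom Mm=O(M^p)$, and $p\ge m$. ∎

*Remark* 3.1. The complementarity function $d\cdot I$ has a program of length zero, so the bound is due to nonsingularity. With eigenvalues free, $\Phi_{\rm FB}$ attains it up to a constant: interpolate the square root at the eigenvalues of $X^2+Y^2$, counted with multiplicity, and use Lemma 2.1(a).

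However, no elementary program computes $\Phi_{\rm FB}$ or $\Phi_{\rm NR}$ when $n\ge3$. Take $Y=0$ and an $X$ with exactly one negative eigenvalue, whose eigenvalues are algebraically independent over the field $\mathbb F$ generated by the constants of the program. The trace of either function is a nonzero rational multiple of that eigenvalue. The trace of the output lies in a tower of quadratic extensions of $\mathbb F(\sigma_1(X),\dots,\sigma_n(X))$. The two cannot agree, because the symmetric group on $n$ letters is not a $2$-group.

We also bound the number of square roots. The statement is in the spirit of Rabin's theorem [19], and the proof uses the Baer–Krull construction of orderings [2, Chapter 10].

**PROPOSITION 3.2.** *An elementary program that computes a complementarity function takes at least $n$ square roots.*

*Proof.* On inputs $(\operatorname{diag}(\xi_1,\dots,\xi_n),0)$ with all $\xi_i\neq0$, the program is defined, and it returns zero exactly when all $\xi_i>0$. By the Tarski–Seidenberg principle, this remains true over every real closed extension of $\mathbb R$.

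Order $\mathbb F_0=\mathbb R(\xi_1,\dots,\xi_n)$ so that each $\xi_i$ is positive and infinitesimal over $\mathbb R(\xi_1,\dots,\xi_{i-1})$. Run the program in the real closure. Let $\mathbb F$ be the extension of $\mathbb F_0$ generated by the roots taken, and let $v$ be its natural valuation. The values $v(\xi_i)$ freely generate $v(\mathbb F_0^\times)$, which has finite index in $v(\mathbb F^\times)$. Hence $v(\mathbb F^\times)\cong\mathbb Z^n$.

Suppose that there are fewer than $n$ roots. Then some nontrivial homomorphism $\varsigma:v(\mathbb F^\times)\to\{\pm1\}$ equals $1$ on the values of all nonzero roots. Declaring $a$ positive when $\varsigma(v(a))a>0$ defines a different ordering of $\mathbb F$, in which these roots remain positive.

In the new ordering the program performs the same computation and again returns zero, so every $\xi_i$ is still positive. The two orderings therefore agree on $\mathbb F_0$. The sign of $a+b\sqrt c$ is determined by those of $a$, $b$, and $a^2-b^2c$, so by induction they agree on $\mathbb F$. This is a contradiction. ∎

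## 4. An elementary function and its nonsingularity conditions.

We approximate the smoothed residual $\frac12(S-Z_\mu)$ of [5], with $\mu$ tied to the residual as in smoothing Newton methods [17]. The approximation must be exact on $\mathcal K$. Its derivative must also be accurate enough to preserve a nonexpansiveness inequality that is tight on $\mathcal K$. We proceed in three steps: we estimate $d$ up to a constant factor, use that estimate to approximate $Z_\mu$, and then choose $\mu$.

Below, $K$ denotes a quantity of size $2^{O(n)}$ that may change from line to line. It never depends on the point, the direction, or the parameter $\Lambda$ introduced later.

Put $F=S^2-W^2$, $s^2=\|S\|^2+\|W\|^2$, $\sigma_k=\sigma_k(S)$, and $\sigma_k^-=\frac12(\sqrt{\sigma_k^2}-\sigma_k)$. Define

$$\varrho=\frac{\|F\|^2}{s^2}+\sum_{k=1}^n\frac{(\sigma_k^-)^2}{s^{2k-2}},\qquad \pi_k=\sigma_k(S^2+\varrho I).\tag{7}$$

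Let $T$ solve $(S^2+\varrho I)T+T(W^2+\varrho I)=F$, and set

$$a=\langle F,T\rangle,\qquad b=\sum_{k=1}^n\frac{(\sigma_k^-)^2}{\pi_{k-1}},\qquad \nu=\sqrt{\varrho+a+b}.\tag{8}$$

Since $S\succeq0$ exactly when all $\sigma_k\ge0$, we have $\varrho>0$ off $\mathcal K$. Hence $\nu$ is well defined there and has a locally Lipschitz derivative.

**LEMMA 4.1.** *Off $\mathcal K$, we have $d/K\le\nu\le Kd$ and $|\dot\nu|\le K|\Delta|_z$.*

*Proof.* Let $(\lambda_i,v_i)$ and $(w_j,u_j)$ be orthonormal eigenpairs of $S$ and $W$, and let $\bar\sigma_k=\sigma_k(|S|)$. Negative eigenvalues of $S$ have modulus at most $d$. If $\sigma_k<0$, the negative monomials of $\sigma_k$ account for at least half of $\bar\sigma_k$. Consequently,

$$\bar\sigma_k\le2nd\,\bar\sigma_{k-1}\ \text{ if }\sigma_k<0,\qquad\text{and}\qquad \bar\sigma_k^2\le2^n\min\{s^{2k},\pi_k\}\ \text{ for all }k,\tag{9}$$

the second bound following from the Cauchy–Schwarz inequality. With $\|F\|\le2sd$, this gives $\varrho+b\le Kd^2$. Next,

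$$v_i^TTu_j=\frac{(\lambda_i^2-w_j^2)\,v_i^Tu_j}{\lambda_i^2+w_j^2+2\varrho},\qquad a=\sum_{i,j}\frac{(\lambda_i^2-w_j^2)^2}{\lambda_i^2+w_j^2+2\varrho}\,(v_i^Tu_j)^2 .$$

The last fraction lies between $(|\lambda_i|-|w_j|)^2-2\varrho$ and $2(|\lambda_i|-|w_j|)^2$. Therefore

$$\|T\|\le\sqrt n,\qquad \big\||S|-|W|\big\|^2-2n\varrho\le a\le2d^2 .$$

This proves $\nu\le Kd$.

For the reverse inequality, it remains to bound $t=-\lambda_{\min}(S)$ when $t\ge\sqrt\varrho$. Since $\sum_k\sigma_kt^{n-k}=0$,

$$2\sum_k\sigma_k^-t^{n-k}=\sum_k|\sigma_k|t^{n-k}\ge|\det(S+\mathrm itI)|=\det(S^2+t^2I)^{1/2}.$$

The Cauchy–Schwarz inequality gives

$$t\sum_k\sigma_k^-t^{n-k}\le\sqrt b\,\det(S^2+\varrho I+t^2I)^{1/2}.$$

Hence $t^2\le2^{n+2}b$, and $d\le K\nu$ follows.

By Lemma 2.4 and invariance, it now suffices to bound $|\dot\varrho|$, $|\dot b|$, and $|\dot a|$ by $Kd^2$ for balanced $\Delta$. We have

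$$\dot F=\mathcal L_{Z_d}(\dot S-\mathcal D_d\dot W)+\mathcal L_{S-Z_d}\dot S,\tag{10}$$

so $\|\dot F\|\le Ksd$. Symmetric polynomials in the $\lambda_i$ are differentiated by setting $\dot\lambda_i=v_i^T\dot Sv_i$. Since $|\dot\lambda_i|\le2\|Z_dv_i\|$ and $\|Z_d\|\le Ks$,

$$|\dot\lambda_i|\le K(|\lambda_i|+d),\qquad|\dot s|\le Ks.\tag{11}$$

Only indices with $\sigma_k<0$ matter. For these, (9) and (11) give $|\sigma_k|+|\dot\sigma_k|\le Kd\bar\sigma_{k-1}$. Thus $|\dot\varrho|\le Kd^2$.

It follows that $|\dot\pi_{k-1}|\le K(\pi_{k-1}+d^2\pi_{k-2})$, where $\pi_{-1}=0$. By (9) and Newton's inequality, $\sigma_k^2\pi_{k-2}\le2^n\pi_k\pi_{k-2}\le2^n\pi_{k-1}^2$. The quotient rule now gives $|\dot b|\le Kd^2$.

Finally, $a=\|ST\|^2+\|TW\|^2+2\varrho\|T\|^2$, so

$$\|Z_dT\|+\|TZ_d\|\le Kd .\tag{12}$$

For balanced $\Delta$, the matrices $\dot ST$, $T\dot S$, and $T\dot W$ therefore have norm at most $Kd$. Inserting these bounds and (10) in

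$$\tfrac12\dot a=\langle T,\dot F\rangle-\langle ST,\dot ST\rangle-\langle TW,T\dot W\rangle-\dot\varrho\|T\|^2\tag{13}$$

gives $|\dot a|\le Kd^2$. ∎

We next approximate $Z_\mu$. The ratio $\|W\|/\mu$ is unbounded, so we treat the small and large eigenvalues of $W$ differently. For the small ones we use a Newton iteration with the scaling of Byers and Xu [3]. For the large ones, $S$ is already a good approximation.

Given a large constant $\Lambda$, let $\kappa_0=\Lambda^2$ and $\kappa_{j+1}^2=(\kappa_j+\kappa_j^{-1})/2$. Let $J$ be the first index with $\kappa_J^{-2}\ge1-1/\Lambda$. Since $\ln\kappa_{j+1}\le\min\{\frac12\ln\kappa_j,\frac14\ln^2\kappa_j\}$, we have $J=O(\log\log\Lambda)$. With $A=W^2+\mu^2I$ and $\tau=\Lambda\nu$, define

$$\begin{aligned}
&B_0=\tau I,\qquad B_{j+1}=2\kappa_{j+1}AB_j(A+B_j^2)^{-1}\quad(0\le j<J),\\
&\Xi=A(A+\tau^2I)^{-1},\qquad U_0=\Xi S\Xi+(I-\Xi^2)B_J/\kappa_J,\\
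&U_{j+1}=\mathcal L_{U_j}^{-1}(U_j^2+A)\quad(j=0,1,2),\qquad U(\mu)=U_3 .
\end{aligned}\tag{14}$$

The last line is Newton's method for the matrix square root [10]. Put $\varepsilon=10^{-7}/n$.

**LEMMA 4.2.** *For every $C_0>0$ there is $C_1$, independent of $n$, such that the following holds with $\Lambda=2^{C_1n}$. Let $\mu$ be an invariant continuously differentiable function off $\mathcal K$ with $2^{-C_0n}d\le\mu\le d$ and $|\dot\mu|\le|\Delta|_z$. Then, off $\mathcal K$, all $U_j$ are positive definite, and $Z=Z_\mu$ and $E=U(\mu)-Z$ satisfy*

$$\|E\|\le\varepsilon d,\qquad\|\dot E\|\le\varepsilon|\Delta|_z,\qquad \|Z^{1/2}\dot EZ^{1/2}\|\le\varepsilon d\big(|\Delta|_z+d\|Z^{-1/2}\dot WZ^{-1/2}\|\big).$$

*Proof.* Write $E_j=U_j-Z$. We begin with $E_0$. We have $B_J/\kappa_J=Z\varphi(\tau Z^{-1})$, where $\kappa_J\varphi$ is the composition of the maps $t\mapsto2\kappa_{j+1}t/(1+t^2)$. The $j$th map sends $[\kappa_j^{-1},\kappa_j]$ into $[\kappa_{j+1}^{-1},\kappa_{j+1}]$, and its derivative in logarithmic coordinates lies in $[-1,1]$. Hence $0<\varphi\le1$ and $|t\varphi'(t)|\le1$ for $t>0$, while $\varphi\ge1-1/\Lambda$ on $[\Lambda^{-2},\Lambda^2]$. Moreover,

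$$E_0=\Xi(S-Z)\Xi-\psi(Z,\tau),\qquad\psi(t,\tau)=\frac{t\tau^2(2t^2+\tau^2)}{(t^2+\tau^2)^2}\,\big(1-\varphi(\tau/t)\big).\tag{15}$$

The fraction is at most $\min\{t,2\tau^2/t\}$, and its logarithmic derivatives have modulus at most $4$. Therefore

$$|t\,\partial_t\psi|,\ |\tau\,\partial_\tau\psi|\le10\min\{\tau,\tau^2/t\}.\tag{16}$$

For $\Lambda\ge K$, every eigenvalue $t$ of $Z$ is at least $\tau/\Lambda^2$. Considering $t\le\Lambda^2\tau$ and $t>\Lambda^2\tau$ separately, we get $0\le\psi(t,\tau)\le\min\{t,2\tau\}/\Lambda$. Also $Z^{-1}\Xi\preceq I/\tau$. Thus

$$\|E_0\|\le Kd,\qquad\|Z^{-1}E_0\|\le K/\Lambda .$$

We turn to the Newton steps, which satisfy $\mathcal L_{U_j}E_{j+1}=E_j^2$. Suppose that $\|Z^{-1}E_j\|\le1/4$. Then $U_j\succeq\frac34Z$, and for symmetric $B$ we have $\|\mathcal L_{E_j}B\|\le\frac12\|ZB\|\le\frac12\|\mathcal L_ZB\|$. Hence

$$\|\mathcal L_ZB\|\le2\|\mathcal L_{U_j}B\|,\qquad\|\mathcal L_ZE_{j+1}\|\le2\|E_j\|^2 .\tag{17}$$

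Since $E_1\succeq0$,

$$\|E_1\|\le\operatorname{tr}E_1=\tfrac12\operatorname{tr}(U_0^{-1}E_0^2)\le\|Z^{-1}E_0\|\,\|E_0\|\le Kd/\Lambda .$$

As $Z\succeq(d/K)I$, the supposition holds successively for all $j$ when $\Lambda\ge K$. We obtain $\|E_2\|\le Kd/\Lambda^2$ and $\|\mathcal L_ZE_3\|\le Kd^2/\Lambda^4$.

Now let $\Delta$ be balanced. By (4) and Lemmas 2.3 and 4.1,

$$\|Z^{-1}\dot Z\|\le K,\qquad\|\dot S-\dot Z\|\le Kd,\qquad|\dot\tau|\le K\tau .$$

If a scalar function satisfies $|t\phi'(t)|\le M$, its divided differences are at most $M/\min\{t,t'\}$ in modulus. The derivative of $\phi(Z)$ then has norm at most $2M\|Z^{-1}\dot Z\|$. Applying this to $\Xi$ and, through (16), to $\psi$, we get $\|\dot\Xi\|\le K$ and $\|\dot E_0\|\le K\Lambda d$.

Differentiation of the Newton step gives

$$\mathcal L_{U_j}\dot E_{j+1}=\mathcal L_{E_j-E_{j+1}}\dot E_j-\mathcal L_{E_{j+1}}\dot Z .\tag{18}$$

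Here $\|E_{j+1}\dot Z\|\le\|E_{j+1}Z\|\|Z^{-1}\dot Z\|\le K\|E_j\|^2$. By (17),

$$\|\mathcal L_Z\dot E_{j+1}\|\le4\big(\|E_j\|+\|E_{j+1}\|\big)\|\dot E_j\|+K\|E_j\|^2 .$$

This yields in turn $\|\dot E_1\|\le K\Lambda d$, $\|\dot E_2\|\le Kd$, and $\|\mathcal L_Z\dot E_3\|\le Kd^2/\Lambda^2$.

For a general direction, use Lemma 2.4. By equivariance, $\Delta_\Omega$ contributes $[\Omega,E]$ to $\dot E$. The entrywise bound on $\Omega$ gives

$$\|\Omega\|\le3|\Delta|_z/d,\qquad\|Z^{1/2}\Omega Z^{-1/2}\|\le3\|Z^{-1/2}\dot WZ^{-1/2}\| .$$

Since $\mu\|B\|\le\|Z^{1/2}BZ^{1/2}\|\le\|\mathcal L_ZB\|$, all three claimed inequalities hold with $K/\Lambda^2$ in place of $\varepsilon$. It remains to take $C_1$ large. ∎

We can now define the function. By Lemma 4.1, there is an absolute constant $C_2$ such that $\mu_0=2^{-C_2n}\nu$ satisfies $\sqrt n\,\mu_0\le\varepsilon d$ and $\sqrt n\,|\dot\mu_0|\le\varepsilon|\Delta|_z$. Choose $C_0$ with $\mu_0\ge2^{-C_0n}d$, and take $\Lambda$ from Lemma 4.2. Put $\Phi_*=0$ on $\mathcal K$, and elsewhere put

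$$R=S-U(\mu_0),\qquad\mu_1^2=\frac{\|R\|^2}{10^4\,n},\qquad\Phi_*=\tfrac12\big(S-U(\mu_1)\big).\tag{19}$$

The first pass replaces the crude estimate $\nu$ by a parameter that varies slowly along the level sets of $\Phi_*$. Part (c) below is the inequality that [1, Proposition 2.2] gives for the FB function.

**PROPOSITION 4.1.** *The function $\Phi_*$ is well defined, equivariant, and positively homogeneous, and it has the following properties.*

(a) *It is computed by an elementary program of length $O(\sqrt n)$ with $n+1$ square roots. The program is also valid at every pair outside $\mathcal K$.*

(b) *$\|\Phi_*-\Phi_{\rm NR}\|\le\frac1{50}\|\Phi_{\rm NR}\|$. In particular, $\Phi_*$ is a complementarity function.*

(c) *It is globally Lipschitz, and every $\mathcal V\in\partial\Phi_*(X,Y)$ satisfies*

$$\|G+H-\mathcal V(G,H)\|^2\le\|G\|^2+\|H\|^2\qquad\forall G,H\in\mathbb S^n.\tag{20}$$

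(d) *$\|\Phi_*\|^2$ is continuously differentiable.*

*Proof.* Lemma 4.2 for $\mu_0$, together with (4), gives

$$\big|\|R\|-d\big|\le2\varepsilon d,\qquad\|\dot R\|\le\|\dot S-\mathcal D_{\mu_0}\dot W\|+2\varepsilon|\Delta|_z .\tag{21}$$

Hence $\mu_0\le d/(200\sqrt n)\le\mu_1\le3d/(200\sqrt n)$. By Lemma 2.3, $\|\dot R\|\le3|\Delta|_z$, so Lemma 4.2 applies to $\mu_1$ as well. In particular $\|U(\mu_1)-|W|\|\le\sqrt n\,\mu_1+\varepsilon d\le d/50$, which is (b). Equivariance and homogeneity are clear from the formulas.

The formulas involve two characteristic polynomials, seven equations of the type in Lemma 2.1(c), and $O(J)=O(\log(n+1))$ further products and inversions. Only $\mu^2$ enters (14), so the only roots are those in $\sigma_1^-,\dots,\sigma_n^-$ and $\nu$. At a pair in $\mathcal K\cap\mathcal O$ we have $S=|W|\succ0$. All operations are then still defined, and they give $\nu=0$, $\Xi=I$, $U_j=S$, and output zero. This proves (a).

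For (c), fix $z\notin\mathcal K$ and write $\mu=\mu_1$, $Z=Z_\mu$, and $\mathcal D=\mathcal D_\mu$. Put

$$m_1=\big(\|\dot W\|^2-\|\mathcal D\dot W\|^2\big)^{1/2},\qquad m_2=\|\dot S-\mathcal D\dot W\|,\qquad m=m_1+m_2 .$$

Lemma 2.3 gives $\|\dot S-\mathcal D_{\mu_0}\dot W\|\le m$ and $|\Delta|_z\le m_2+3d\|\mathcal L_{Z_d}^{-1}\dot W\|$. Using it again, with $\mu\le d\le200\sqrt n\,\mu$, we get

$$|\Delta|_z+d\|Z^{-1/2}\dot WZ^{-1/2}\|\le m_2+\frac{5d}{2\mu}\,m_1\le500\sqrt n\,m .$$

By (21), $\|\dot R\|\le2m$, and so $\sqrt n\,|\dot\mu|\le m/50$. Let $\Theta=\mu\dot\mu Z^{-1}+\dot E$. Then (4) and Lemma 4.2 give

$$2\dot\Phi_*=\dot S-\mathcal D\dot W-\Theta,\qquad\|Z^{1/2}\Theta Z^{1/2}\|\le\mu m/20 .\tag{22}$$

Thus $\|\Theta\|\le m/20$. By Lemma 2.3, also $|\langle\mathcal D\dot W,\Theta\rangle|\le m_1m/20$. The parallelogram law now yields

$$\begin{aligned}
\|\dot S+\mathcal D\dot W+\Theta\|^2&\le2\|\dot S\|^2+2\|\dot W\|^2-2m_1^2-m_2^2+\frac{(2m_1+m_2)m}{10}+\frac{m^2}{400}\\
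&\le2\|\dot S\|^2+2\|\dot W\|^2,
\end{aligned}$$

because $2m_1^2+m_2^2\ge m^2/2$. With $\dot S=G+H$ and $\dot W=G-H$, this is (20) for $\mathcal V=\mathcal J\Phi_*(z)$.

So $\Phi_*$ has a bounded derivative off the closed set $\mathcal K$, and by (b) it tends to zero at $\mathcal K$. It is therefore globally Lipschitz. Since $\mathcal K$ is a null set, (20) extends to Clarke's Jacobian by taking limits and convex combinations.

Finally, off $\mathcal K$ the gradient of $\|\Phi_*\|^2$ is continuous and of size $O(d)$, while $\|\Phi_*\|^2=O(d^2)$. This proves (d). ∎

The proof of the next lemma is given in the appendix.

**LEMMA 4.3.** *The function $\Phi_*$ is strongly semismooth everywhere.*

Let $(\overline X,\overline Y)\in\mathcal K$, and work in a basis in which both matrices are diagonal. Let $\alpha$ and $\gamma$ index the positive entries of $\overline X$ and $\overline Y$, and let $\beta$ consist of the remaining indices.

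**PROPOSITION 4.2.** *If $\mathcal V\in\partial\Phi_*(\overline X,\overline Y)$ and $\mathcal V(G,H)=0$, then*

$$\mathcal L_{\overline Y}G+\mathcal L_{\overline X}H=0\qquad\text{and}\qquad\langle G_{\beta\beta},H_{\beta\beta}\rangle\le0 .\tag{23}$$

*Proof.* Let $z\notin\mathcal K$ tend to the given pair. Then $Z\to\overline X+\overline Y$, and (22) gives $\|Z\Theta\|=O(\sqrt\mu)\to0$ for each fixed direction. Apply $\mathcal L_Z$ to the first relation in (22), and take limits and convex combinations. We find

$$\mathcal L_{\overline X+\overline Y}\mathcal V(G,H)=\mathcal L_{\overline Y}G+\mathcal L_{\overline X}H,$$

which gives the equality in (23).

By equivariance, $\mathcal J\Phi_*(z)\Delta_\Omega=[\Omega,\Phi_*(z)]\to0$. So $\mathcal V$ annihilates $([\Omega,\overline X],[\Omega,\overline Y])$ for every skew-symmetric $\Omega$. Let $w_i$ be the diagonal entries of $\overline X-\overline Y$. Put $\Omega_{ij}=(G-H)_{ij}/(w_j-w_i)$ when $i$ and $j$ lie in different sets among $\alpha,\beta,\gamma$, and $\Omega_{ij}=0$ otherwise.

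By the equality in (23), subtracting $([\Omega,\overline X],[\Omega,\overline Y])$ from $(G,H)$ removes exactly the off-diagonal blocks. The remaining pair lies in the kernel of $\mathcal V$, so its inner product is nonpositive by (20). Since $H_{\alpha\alpha}=0$ and $G_{\gamma\gamma}=0$, that inner product is $\langle G_{\beta\beta},H_{\beta\beta}\rangle$. ∎

**THEOREM 4.1.** *Let $\overline w$ be a KKT point of (1) whose primal part is a local minimizer satisfying Robinson's constraint qualification. The following are equivalent.*

(a) *The strong second order sufficient condition and constraint nondegeneracy* [1, Definitions 4.1 and 4.2] *hold.*

(b) *Every element of $\partial\mathcal E_{\Phi_*}(\overline w)$ is nonsingular.*

(c) *The point $\overline w$ is strongly regular.*

*If these hold and the second derivatives of $f,g,h$ are locally Lipschitz, then the semismooth Newton method for $\mathcal E_{\Phi_*}=0$ converges locally quadratically to $\overline w$.*

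*Proof.* Statements (a) and (c) are equivalent by [21, Theorem 4.1].

Assume (a), and let $(G,H)$ be the $(X,Y)$-part of a null vector of an element of $\partial\mathcal E_{\Phi_*}(\overline w)$. Written in blocks, (23) is the implication (30) of [1]. This is the only property of the FB function used in [1, Propositions 4.2 and 4.3], so that argument applies unchanged. Namely, (23) and the second order condition force the primal part of the vector to vanish. Then $G=0$, so the rows of $H$ indexed by $\alpha$ vanish, and nondegeneracy forces the multiplier part to vanish. This gives (b).

Assume (b). Then $\mathcal E_{\Phi_*}$ has a Lipschitz local inverse. The KKT conditions with perturbed smooth equations therefore have a locally unique, Lipschitz solution. A perturbation of the inclusion $0\in X+\mathcal N_{\mathbb S^n_+}(Y)$ can be moved into the equation $g(x)-X=0$ by translating $X$. Hence the KKT generalized equation has a single-valued Lipschitz local solution map, which is equivalent to (c) [7].

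The last assertion follows from Lemma 4.3 and [18]. ∎

## 5. Conclusions.

Among the matrix programs of Definition 2.1, the least length of a complementarity function with the nonsingularity property is of order $\sqrt n$. This order is the same whether eigenvalues are free or only arithmetic operations and square roots are allowed. In the latter case, the least number of square roots is $n$ or $n+1$. Thus the spectral decomposition can be removed from the theorem of [1], but no formula with a bounded number of matrix products and inversions can replace it.

We have not decided whether $n$ roots suffice, whether the gradient of $\|\Phi_*\|^2$ is globally Lipschitz, or whether pivoted factorizations can evade the lower bound.

## Appendix.

**The proof of Lemma 4.3.** The function $\Phi_*$ is Lipschitz and semialgebraic, and hence directionally differentiable. Off $\mathcal K$ its derivative is locally Lipschitz. Fix $\bar z=(\overline S,\overline W)\in\mathcal K$, and let $z\notin\mathcal K$ lie at a small distance $\delta$ from $\bar z$. Then $d=O(\delta)$. By Euler's identity,

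$$\Phi_*(z)-\Phi_*(\bar z)-\mathcal J\Phi_*(z)(z-\bar z)=\mathcal J\Phi_*(z)\bar z .$$

It suffices to show that this is $O(\delta^2)$, since such a bound passes to Clarke's Jacobian. Here the constants may depend on $n$ and $\bar z$, and we may assume $\bar z\ne0$.

Let $r$ be the rank of $\overline W$. Let $\Pi$ be the spectral projector of $W$ for the $r$ eigenvalues that stay away from zero. Put $\Pi'=I-\Pi$, $N=|W|\Pi$, and $\Delta_*=(N,W\Pi)$. We call $\Pi'B\Pi'$ the *small block* of a matrix $B$.

*Step 1: Replacing $\bar z$ by $\Delta_*$.* The matrices $B_1=\overline S-N$ and $B_2=\overline W-W\Pi$ are $O(\delta)$. Their small blocks are $O(\delta^2)$, because

$$\Pi'\overline S\Pi'=(\overline S\Pi')^T\overline S^{\dagger}(\overline S\Pi'),$$

and likewise for $\overline W$. From $\overline S^2=\overline W^2$ we get $\mathcal L_NB_1=\mathcal L_{W\Pi}B_2+O(\delta^2)$, and hence $\mathcal L_{Z_d}B_1=\mathcal L_WB_2+O(\delta^2)$.

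Outside the small block, $\mathcal L_{Z_d}^{-1}$ is bounded. On the small block, $d\mathcal L_{Z_d}^{-1}$ and $\mathcal D_d$ are bounded. Therefore $|\bar z-\Delta_*|_z=O(\delta^2)$. Lemmas 2.3 and 4.2 and (4) give $\|\mathcal J\Phi_*(z)\Delta\|\le K|\Delta|_z$. So it remains to prove $\dot\Phi_*=O(\delta^2)$ along $\Delta_*$, and all dots below refer to this direction.

*Step 2: The estimate $\dot\nu=O(\delta^2)$.* We have

$$\dot F=\mathcal L_N(S-N)=F+O(\delta^2),\qquad\dot s=s+O(\delta),\qquad F=O(d).$$

So the derivative of $\|F\|^2/s^2$ is $O(d\delta^2)$.

Number the eigenvalues of $S$ so that $\lambda_1,\dots,\lambda_r$ stay away from zero. Then $\dot\lambda_i=\lambda_i+O(\delta)$ for $i\le r$. For $i>r$ we have $Nv_i=O(\delta)$, so $\dot\lambda_i=v_i^TNv_i=O(\delta^2)$. The error terms in $\dot\lambda_i$ and $\dot s$ are at most $O(\delta^2/d)$ times the bounds (11). By linearity and the estimates following (11), they contribute $O(d\delta^2)$ to $\dot\varrho$ and $\dot b$.

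The main terms act as the operator

$$\mathcal T=s\,\partial_s+\sum_{i\le r}\lambda_i\,\partial_{\lambda_i},$$

with $\varrho$ held fixed. If $\sigma_k<0$, then $k>r$. A monomial of $\bar\sigma_k$ or $\pi_{k-1}$ that omits an index $i\le r$ then contains an index greater than $r$, and so is $O(\delta)$ times another monomial. Hence

$$\mathcal T\sigma_k=r\sigma_k+O(\delta\bar\sigma_k),\qquad\mathcal T\pi_{k-1}=\big(2r+O(\delta)\big)\pi_{k-1}.$$

By (9), it follows that

$$\mathcal T\frac{\sigma_k^2}{\pi_{k-1}}=O(\delta d^2),\qquad\mathcal T\frac{\sigma_k^2}{s^{2k-2}}=2(r+1-k)\frac{\sigma_k^2}{s^{2k-2}}+O(\delta d^2).$$

The first term on the right of the second formula vanishes for $k=r+1$. For $k>r+1$ it is $O(\delta^2d^2)$, since $\bar\sigma_{k-1}=O(\delta)$. Thus $\dot\varrho=O(d\delta^2)$. Newton's inequality gives $|\partial b/\partial\varrho|\le K$, as in Lemma 4.1, so $\dot b=O(d\delta^2)$ as well.

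Formula (13) now reads $\frac12\dot a=\langle T,B\rangle-\dot\varrho\|T\|^2$, where

$$B=\mathcal L_N(S-N)-NST-TN^2 .$$

The small block of $B$ is zero. Comparing $B$ with the equation $F-S^2T-TW^2-2\varrho T=0$, and using $ST=O(d)$, we get $B=O(\delta^2)$. By (12), $T=O(d)$ outside its small block. Hence $\dot a=O(d\delta^2)$. Since $\nu\ge d/K$, we conclude that $\dot\nu=O(\delta^2)$.

*Step 3: Propagation through (14).* Let $\mu\in\{\mu_0,\mu_1\}$, and suppose that $\dot\mu=O(\delta^2)$. By (4), $\dot Z=N+O(\delta^2)$, so $\dot S-\dot Z=O(\delta^2)$.

The matrix $N$ commutes with $Z$ and is supported on its large eigenvalues. Its contributions to the derivatives of $\Xi$ and, by (16), of $\psi(Z,\tau)$ are therefore $O(\tau^2)=O(d^2)$. The terms $\dot Z-N$ and $\dot\tau$ contribute $O(\delta^2/d)$ to the first derivative and $O(\delta^2)$ to the second. By (15), $\dot E_0=O(\delta^2)$.

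If $\dot E_j=O(\delta^2)$, then (18) gives

$$\mathcal L_{U_j}\dot E_{j+1}=-\mathcal L_NE_{j+1}+O(d\delta^2).$$

By (17), $E_{j+1}=O(d^2)$ outside its small block, so $\mathcal L_Z^{-1}\mathcal L_NE_{j+1}=O(d^2)$. Moreover, $\mathcal L_{U_j}^{-1}=O(1/d)$, and so $\mathcal L_{U_j}^{-1}\mathcal L_Z=\mathrm{Id}-\mathcal L_{U_j}^{-1}\mathcal L_{E_j}$ is bounded. Hence $\dot E_{j+1}=O(\delta^2)$.

By induction, the derivative of $S-U(\mu)$ is $O(\delta^2)$. Step 2 lets us apply this to $\mu_0$, which gives $\dot\mu_1=O(\delta^2)$. Applying it to $\mu_1$ gives $\dot\Phi_*=O(\delta^2)$. ∎
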